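# The memory needed for recursive estimation of GARCH and short-memory ARCH(∞) processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— A recursive estimator replaces the data by a state. We determine how many bits this state must have, on average, to keep the estimate within $O(n^{-1/2-a})$ of the off-line maximum likelihood estimator, for $0<a<1/2$. The models are smooth, identifiable, stable ARCH(∞) families with $d$ parameters, Gaussian noise, a free scale and geometrically decaying coefficients. Up to an arbitrarily small change of $a$, and for almost every parameter, the answer is $d(1+a)\log_2 n+\sum_k\log_2^+(n^a\lambda_k)$, where the $\lambda_k$ are the Hankel singular values of the gradient of the volatility filter. The lower bound covers arbitrary randomized, time-varying updates. Within this class, logarithmic memory suffices if and only if the filter is rational for almost every parameter. For GARCH$(r,s)$ we obtain the exact constant, with no stability margin.**

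## I. Introduction

In the GARCH model of Bollerslev [5], squared volatility is obtained by passing squared returns through a rational linear filter. A general filter gives the ARCH(∞) model. Off-line likelihood estimation is well understood for both, see Berkes et al. [4] and Robinson and Zaffaroni [18], but it needs the whole record of observations.

Recursive methods avoid storing this record. Algorithms for volatility models were given by Aknouche and Guerbyenne [1], Dahlhaus and Subba Rao [8], and Werge and Wintenberger [20]. Our starting point is the work of Gerencsér, Orlovits and Torma [12]. They enlarge the state of the volatility filter by its derivatives with respect to the parameter. Using the theory of [2] with resetting, they prove convergence under a large stability margin and a stability condition on the associated ODE. For linear systems, Gerencsér [11] showed that recursive estimators can follow the off-line estimator with an error $O(n^{-1/2-a})$, for some $a>0$.

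These are results about particular algorithms. They leave open whether the enlarged state is necessary, how small the memory can be, and whether anything comparable is possible when the filter has no finite-dimensional state.

Inference with limited memory has been studied mainly for independent samples, see the survey [3], Quan and Lin [15] on nonparametric regression, and Wu, Wang and Deng [21] on mean estimation. Memory for prediction is considered in [10], [19]. The metric entropy of a given linear system goes back to Zames [22], and Hankel singular values are a classical tool of model reduction [13]. We know of no earlier sharp memory bound for identifying a model with a recursive filter.

This paper answers the three questions above for ARCH(∞) families with Gaussian noise that satisfy Conditions 2.1–2.3. Theorem 4.1 gives matching bounds on the mean length of the state, with the clock and the random seed not counted. The central step shows that every estimator of the above accuracy must implicitly store the state of the differentiated filter. The proofs borrow ideas from Rissanen's coding bound [17], the multiscale information argument of Braverman, Garg and Woodruff [7], Esseen's treatment of concentration functions [9], and the randomized bias removal of Rhee and Glynn [16].

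## II. An overview of ARCH(∞) processes

Let $\Theta\subset\mathbb R^d$ be open, and let $(\varepsilon_t)$ be i.i.d. standard normal. The model is

$$y_t=\sigma_t(\theta)\varepsilon_t,\qquad \sigma_t^2(\theta)=c_0(\theta)+\sum_{j\ge1}c_j(\theta)x_{t-j},\qquad x_t=y_t^2. \tag{1}$$

Put $g_j=\nabla c_j$ and $G_t=\nabla\sigma_t^2$. Let $x_t^\circ$ be generated by the same noise from the initial values $x_t^\circ=0$, $t\le0$. Then $x_t^\circ\le x_t$. The bounds in the following conditions are to be uniform on compact subsets of $\Theta$.

*Condition 2.1:* The $c_j$ are of class $C^3$, $c_0>0$, $c_j\ge0$, $c_j$ decays geometrically, and $|\nabla^kc_j|\le C(j+1)^kc_j$ for $k\le3$.

*Condition 2.2:* The map $\theta\mapsto(c_j)_{j\ge0}$ is injective, and the vectors $g_j$, $j\ge0$, span $\mathbb R^d$. The scale is free: for a continuous $v=v(\theta)$ we have $v\cdot g_j=c_j$ for all $j\ge0$.

*Condition 2.3:* Equation (1) has a strictly stationary causal solution. For some $0<q\le1$ and $\rho<1$ we have $\mathrm Ex_0^q\le C$ and $\mathrm E|x_t-x_t^\circ|^q\le C\rho^t$.

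These conditions are verified for GARCH models in Section VIII. We observe $y_1,y_2,\ldots$ from the stationary solution. The true parameter $\theta$ is an interior point of a known compact set $K\subset\Theta$, and omitted arguments equal $\theta$. Tentative parameters lie in a fixed compact neighbourhood $K^+\subset\Theta$ of $K$. Logarithms are to base 2, and $c,C$ are positive constants that may change from line to line.

Increase $\rho$ so that $(j+1)^3c_j\le C\rho^{2j}$, and set $M_t=1+\sum_{i\ge0}\rho^ix_{t-i}$. Then $\mathrm EM_t^q\le C$. On $K^+$ we have

$$|\nabla^k\sigma_t^2|\le C(1+\log M_t)^k\sigma_t^2,\qquad k\le3. \tag{2}$$

Indeed, lags up to $J=C(1+\log M_t)$ are covered by Condition 2.1, and the others contribute at most $C\rho^JM_t\le C$.

The *Hankel operator* of the differentiated filter is

$$H(\theta)=(g_{i+j}(\theta))_{j\ge1,\,i\ge0}:\ \ell^2\to\ell^2(\mathbb R^d).$$

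Let $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$ be its singular values. Deleting the first $k-1$ columns shows that $\lambda_k\le C\rho^k$.

The past acts on the future through the *filter state*

$$z_t(j)=\sum_{i\ge0}g_{i+j}x_{t-i},\quad j\ge1,\qquad |z_t(j)|\le CM_t\rho^j.$$

If $z_0=z$, then for $j\ge1$

$$G_j=g_0+z(j)+\sum_{i=1}^{j-1}g_ix_{j-i},\qquad \sigma_j^2=v\cdot G_j. \tag{3}$$

For any $z$ with $v\cdot z(j)\ge0$, let $P_z$ be the law of $(y_j)_{j\ge1}$ generated by (3). Thus $P_0$ corresponds to zero initial values. We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

*Lemma 2.1:* We have $I_\infty:=I(y_{\le0};y_{>0})<\infty$. Let $\nu$ be the standard Cauchy law, let $J$ be a finite set of times, and let $Y$ be any collection of the $y_t$, $t\notin J$. Then

$$\mathrm E\,\mathrm{KL}\big(\mathrm{law}(x_J\mid Y)\,\|\,\nu^{\otimes J}\big)\le C|J|. \tag{4}$$

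*Proof:* Define $P^{(k)}$ like $P_z$, with $2^k\rho^j$ in place of $v\cdot z(j)$. Given the past, choose $1\le k\le C(1+\log M_0)$ such that $2^k\rho^j\ge v\cdot z_0(j)$ for all $j$. For $u\le u'$ we have $\mathrm{KL}(N(0,u)\|N(0,u'))\le\frac12\log(u'/u)$. Hence

$$\mathrm{KL}(P_{z_0}\|P^{(k)})\le\sum_j\log(1+2^k\rho^j/c_0)\le Ck^2.$$

The divergence of $P_{z_0}$ from the fixed law $\sum_{k\ge1}2^{-k}P^{(k)}$ therefore has finite mean, and this mean bounds $I_\infty$.

By the chain rule and convexity it suffices to prove (4) for $J=\{0\}$ and $Y=(y_t)_{t\ne0}$. The left side is then at most $\mathrm E\,\mathrm{KL}(\mathrm{law}(x_0\mid y_{<0})\|\nu)+I_\infty$. This is finite because $\varepsilon_0^2$ has finite differential entropy and $\mathrm E\log M_0<\infty$. ∎

## III. Off-line identification

Put $l_t=-\frac12(\ln\sigma_t^2+x_t/\sigma_t^2)$, $f_t=\nabla l_t$, $h_t=\nabla^2l_t$ and $S_n=\sum_{t=1}^nf_t$. The score has the form

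$$f_t=\varphi(x_t,G_t),\qquad \varphi(x,G)=\frac{xG}{2(v\cdot G)^2}-\frac{G}{2\,v\cdot G},$$

and for $k=1,2$

$$|\partial_G^k\varphi|\le \frac{C}{(v\cdot G)^k}\Big(1+\frac{x}{v\cdot G}\Big)\Big(1+\frac{|G|}{v\cdot G}\Big). \tag{5}$$

The $f_t$ are stationary ergodic martingale differences. The Fisher information is

$$R(\theta)=\mathrm Ef_tf_t^T=-\mathrm Eh_t=\tfrac12\mathrm E\,G_tG_t^T/\sigma_t^4.$$

Each $x_t$ is non-degenerate given its past. Condition 2.2 therefore implies that $R$ is positive definite, and that different parameters give different laws of $(x_t)$.

The off-line estimator $\hat\theta_n$ maximizes $\sum_{t=1}^nl_t$ over $K$, with the unobserved $x_t$, $t\le0$, replaced by zero.

*Lemma 3.1:* Let $\bar l_t=\sup_{|\theta'-\theta|\le\mu}|\nabla^3l_t(\theta')|$, where $\mu>0$ is small enough, independently of $\theta\in K$.

(i) Let $u_t$ be $f_t$, $h_t$, $\bar l_t$, or a bounded Lipschitz function of $x_t,\ldots,x_{t-p}$. Let $u_t^\circ$ be the same function of $x^\circ$. Then $\mathrm E|u_t-u_t^\circ|^2$ decays geometrically, and

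$$\mathrm E\max_{n\le T}\Big|\sum_{t=1}^n(u_t-\mathrm Eu_t)\Big|^2\le CT\log^2T. \tag{6}$$

(ii) The law of $(x_t)$ is weakly continuous in $\theta$. For small $\Delta=|\theta-\theta'|$ we have $|R(\theta)-R(\theta')|\le C\Delta\log^3(1/\Delta)$.

(iii) For every $\delta>0$, almost surely, $n(\hat\theta_n-\theta)=R^{-1}S_n+O(n^\delta)$.

*Proof:* (i) By (2), $\sigma_t^2(\theta)/\sigma_t^2(\theta')\le(2M_t)^{C|\theta-\theta'|}$ for $|\theta-\theta'|\le\mu$. Together with (2), this bounds the fourth moments of $u_t$ and $u_t^\circ$ when $\mu$ is small. Also

$$|u_t-u_t^\circ|\le CM_t^C\sum_{i\ge0}\rho^i|x_{t-i}-x_{t-i}^\circ|.$$

By Condition 2.3 this is geometrically small outside an event of geometrically small probability. Hölder's inequality gives the first claim. Since $u_t^\circ$ is independent of $u_0$, covariances decay geometrically. The Rademacher–Menshov inequality [14] then gives (6).

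(ii) For $t\le k$, $x_t^\circ$ is a sum of products $c_0c_{j_1}\cdots c_{j_p}$ with $\sum j_i<k$, multiplied by squared noise values. With the noise fixed we thus have $|\nabla x_t^\circ|\le Ckx_t^\circ$. It follows that $\mathrm Ef_k^\circ f_k^{\circ T}$ has local Lipschitz constant $Ck^3$ in $\theta$. By (i) it is geometrically close to $R$, so we may take $k=C\log(1/\Delta)$. Weak continuity follows from the continuity of $x^\circ$ in $\theta$ and Condition 2.3.

(iii) The initial values change the log-likelihood and its gradient by $O(1)$ almost surely, uniformly on $K$. The difference $l_t(\theta')-l_t(\theta)$ is continuous in $\theta'$, has an integrable upper bound, and has negative mean for $\theta'\ne\theta$. Wald's argument gives $\hat\theta_n\to\theta$. By (6) and the Borel–Cantelli lemma along $T=2^k$, the centred sums in (i) are $O(n^{1/2+\delta/2})$ almost surely. Taylor expansion of the likelihood equation completes the proof. ∎

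## IV. Recursive estimators and their memory

A *recursive estimator* is any measurable scheme

$$W_n=F_n(W_{n-1},y_n,\xi),\qquad \theta_n=F_n'(W_n,\xi).$$

Here $W_0$ is fixed, and $\xi$ is a random seed independent of the data. For each $n$ the state $W_n$ belongs to a prefix-free set of binary words. Its mean length under the parameter $\theta$ is denoted by $\Lambda_n(\theta)$.

The estimator has *order* $a$ if $\theta_n-\hat\theta_n=O_P(n^{-1/2-a})$ for almost every $\theta\in\operatorname{int}K$. Define

$$B_\theta(n,a)=d(1+a)\log n+\sum_{k\ge1}\log^+\big(n^a\lambda_k(\theta)\big).$$

*Theorem 4.1:* Assume Conditions 2.1–2.3, and let $0<a<1/2$.

(i) For every recursive estimator of order $a$, almost every $\theta\in\operatorname{int}K$ and every $0<b<a$,

$$\frac2N\sum_{N/2<n\le N}\Lambda_n(\theta)\ge B_\theta(N,b)$$

for all large $N=2^k$.

(ii) For every $b>a$ there is a recursive estimator such that, for every $\theta\in\operatorname{int}K$,

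$$\theta_n-\hat\theta_n=O(n^{-1/2-a})\ \text{ w.p.1},\qquad \Lambda_n(\theta)\le B_\theta(n,b)\ \text{ for all large }n.$$

Its maximal state length is $O(\log^2n)$. If the rank of $H$ is bounded on $K^+$, it is $O(\log n)$.

*Remark 4.1:* Only the memory carried from one observation to the next is counted. The clock, the seed and the work within an update are free. In particular, (i) applies to every finite-precision implementation of a stochastic approximation method.

## V. What the state must remember

In this section and the next, fix an estimator of order $a$, a point $\theta$ at which the defining bound holds, and numbers $0<b<b'<a$. Let $L=\lceil\log^2N\rceil$. Let $\tau$ be uniform on the integers of $(N/2,N-L]$, independently of everything else.

We first show that accuracy at time $N$ forces much greater accuracy on a typical short stretch of data. Put

$$X_t^\ell=\sum_{t-\ell<j\le t+L}f_j.$$

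*Lemma 5.1:* There are functions $\hat X_t^\ell$ of $(\xi,y_{\le t-\ell},W_t,y_{t+1},\ldots,y_{t+L})$ such that, uniformly in $1\le\ell\le N/L$,

$$P\big(|X_\tau^\ell-\hat X_\tau^\ell|\ge N^{-b'}\sqrt\ell\big)\to0.$$

*Proof:* Truncate the conditional variance at lag $L$ for all times after $L$. This changes the law of $(y_1,\ldots,y_N)$ by at most $N\,\mathrm E\min(1,C\rho^LM_0)=o(1)$ in total variation.

Likewise compute $f_j$ from $y_{\max(1,j-L)},\ldots,y_j$ only. Under the original law this changes $S_N$ by $O_P(1)$. With probability tending to one, it changes every $X_t^\ell$ under consideration by at most $1/N$. We may therefore work with the truncated law and scores, and halve the threshold.

Choose $b'<a'<a$ and put $r=N^{1/2-a'}$. By Lemma 3.1(iii), the variable $Z=S_N-NR(\theta)(\theta_N-\theta)$ satisfies $\epsilon_N:=P(|Z|>r)\to0$.

Let $t$ run through one residue class modulo $\ell+L$ in $(N/2,N-L]$, and consider the blocks $(t-\ell,t]$. Let $\mathcal G$ be generated by $\xi$, the observations outside these blocks, and the states $W_t$ at their ends. The states $W_{t-\ell}$ and $W_N$ are $\mathcal G$-measurable.

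Each factor of the joint density involves at most one block. So does each constraint that a block carries $W_{t-\ell}$ to $W_t$. Hence the blocks are independent given $\mathcal G$. The conditional law of a block depends only on $\xi$, its two boundary states and the $L$ observations on either side.

The sum $X_t^\ell$ involves no other block, and $Z-\sum_tX_t^\ell$ is $\mathcal G$-measurable. Let $\hat X_t^\ell$ be the coordinatewise conditional median of $X_t^\ell$. It depends only on the permitted variables.

The event $\mathcal A=\{P(|Z|>r\mid\mathcal G)\le1/8\}$ has probability at least $1-8\epsilon_N$. Fix a coordinate, and let $\chi_t$ be the conditional characteristic function of that coordinate of $X_t^\ell$. On $\mathcal A$, for $|\omega|\le1/r$,

$$\prod_t|\chi_t(\omega)|\ge\tfrac78\cos1-\tfrac18>\tfrac13,\qquad\text{so}\qquad\sum_t\big(1-|\chi_t(\omega)|^2\big)\le\ln9.$$

Average over $\omega$, use $1-\sin u/u\ge c\min(1,u^2)$, and apply the symmetrization inequality for medians. On $\mathcal A$ this gives

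$$\sum_t\mathrm E\big[\min(1,|X_t^\ell-\hat X_t^\ell|^2/r^2)\mid\mathcal G\big]\le C.$$

Now sum over the $\ell+L$ residue classes and apply Markov's inequality. The probability in the lemma is at most

$$8\epsilon_N+\frac{C(\ell+L)}{\min(N,\ \ell N^{2(a'-b')})}+o(1),$$

which tends to zero uniformly. ∎

Next we show that the future score determines the filter state, with constants independent of the horizon. Let

$$\mathcal Z_\kappa=\{z:\ |z(j)|\le\kappa\rho^j,\ v\cdot z(j)\ge0\text{ for all }j\},$$

and let $\Phi(z,y)=\sum_{j=1}^L\varphi(x_j,G_j)$, with $G_j$ given by (3).

*Lemma 5.2:* For every $\kappa$ there is $c_\kappa>0$ such that, for all $L$, all $z,z'\in\mathcal Z_\kappa$ and all $w\in\mathbb R^d$,

$$P_0\Big(|w+\Phi(z,y)-\Phi(z',y)|\ge\max_{j\le L}|z(j)-z'(j)|\Big)\ge c_\kappa.$$

Moreover $P_0\le e^{C\kappa}P_z$.

*Proof:* For $u\le u'$, the $N(0,u)$ density is at most $\sqrt{u'/u}$ times the $N(0,u')$ density. This gives the last claim.

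Let the maximum be $\Delta$, attained at $j$, and put $F(y)=w+\Phi(z,y)-\Phi(z',y)$. Obtain $y^A$ from $y$ by multiplying $y_j$ by $A>1$. We compare $F(y^A)$ with $F(y)$, with constants depending on $\kappa$.

The terms before $j$ do not change. The $j$-th term changes by

$$\tfrac12(A^2-1)x_j\,[\iota(G_j)-\iota(G_j')],\qquad \iota(G)=G/(v\cdot G)^2,$$

where $|G_j-G_j'|=\Delta$. The map $\iota$ is a smooth involution of the half-space $v\cdot G>0$. It is therefore bi-Lipschitz on compact subsets.

For $i>j$, both $G_i$ and $G_i'$ move by $(A^2-1)x_jg_{i-j}$. On the parallelogram so formed, Condition 2.1 gives $|G|/(v\cdot G)\le C(M_i+i-j)$, whatever $A$ is. By (5), the $i$-th term changes by at most

$$C\Delta M_i^2(i-j)\min(1,A^2x_j\rho^{2(i-j)})\le C\Delta A|y_j|M_i^2(i-j)\rho^{i-j}.$$

The variables $1/x_j$, $M_j$ and $\sum_{i>j}M_i^2(i-j)\rho^{i-j}$ are tight under $P_0$, uniformly in $j$. They are thus bounded by a constant on an event $\Omega_0$ of probability at least $1/2$. On $\Omega_0$,

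$$|F(y^A)-F(y)|\ge\Delta\,[c(A^2-1)-CA]\ge2\Delta$$

for a large constant $A$. So on $\Omega_0$ at least one of $y,y^A$ belongs to $E=\{|F|\ge\Delta\}$.

The same comparison of normal densities shows that the density $p_0$ of $(y_1,\ldots,y_L)$ satisfies $p_0(y)\le e^{CA^2x_j}p_0(y^A)$. Since $x_j\le M_j$ is bounded on $\Omega_0$, a change of variables gives $1/2\le(1+e^{CA^2})P_0(E)$. ∎

*Corollary 5.1:* There is a function $\hat z$ of $(\tau,\xi,y_{\le\tau-2L},W_\tau)$ such that, with probability tending to one,

$$\max_{j\le L}|\hat z(j)-z_\tau(j)|\le2\eta,\qquad \eta=N^{-b'}\sqrt{2L}.$$

*Proof:* The listed variables determine $\hat X_\tau^{2L}$ as a function $\hat X(y)$ of the next $L$ observations. Call $(w,z)\in\mathbb R^d\times\mathcal Z_\kappa$ compatible if

$$P_0\big(|w+\Phi(z,y)-\hat X(y)|\ge\eta\big)<c_\kappa/2.$$

By Lemma 5.2, two compatible pairs satisfy $\max_{j\le L}|z(j)-z'(j)|\le2\eta$. The compatible set is relatively open. When it is non-empty, we select its first element in a fixed countable dense set.

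Given $\tau$, $\xi$ and the past, the future has law $P_{z_\tau}$. Suppose that $z_\tau\in\mathcal Z_\kappa$ and that the conditional probability of failure in Lemma 5.1 is below $e^{-C\kappa}c_\kappa/2$. Then the true pair $(\sum_{\tau-2L<j\le\tau}f_j,\ z_\tau)$ is compatible. By Markov's inequality, both suppositions hold with probability tending to one if $\kappa\to\infty$ slowly enough. ∎

## VI. The lower bound

We prove Theorem 4.1(i). We repeatedly use Fano's inequality in the form

$$\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-1. \tag{7}$$

For a conditional mutual information, $Q$ is the law that makes the two variables conditionally independent. All entropies and informations below are conditional on $(\tau,\xi)$. Fix a small rational $\delta>0$.

*Step 1: the parameter.* Keep the law of $(\tau,\xi)$ and give each word $w$ the mass $2^{-\mathrm{length}(w)}$. By Kraft's inequality this extends to a probability $Q$ that does not depend on $\theta$.

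Let $E_\theta=\{|\theta_\tau-\theta|\le N^{\delta-1/2}\}$. Then $\int Q(E_\theta)\,d\theta\le CN^{-d(1/2-\delta)}$. By the Borel–Cantelli lemma, for almost every $\theta$ we have $Q(E_\theta)\le N^{\delta-d(1/2-\delta)}$ for all large $N=2^k$. Since $P(E_\theta)\to1$, (7) gives

$$\mathrm E\Lambda_\tau(\theta)\ge \mathrm{Ent}(W_\tau)+(d/2-C\delta)\log N,$$

where $\mathrm{Ent}$ denotes entropy. With $V=(W_\tau,y_{>\tau})$ we also have

$$\mathrm{Ent}(W_\tau)\ge I(y_{\le\tau};V)-I_\infty.$$

We expand this information by the chain rule. The observations up to $\tau-2L$ come first, in time order. They are followed by $(\tau-L,\tau]$, and finally by $(\tau-2L,\tau-L]$.

*Step 2: the remote past.* Let $A$ be a large integer and $\ell_i=2LA^i$. For $i\ge1$ with $\ell_i\le N/L$, let $U_i$ be the sum of the $f_j$ over $(\tau-\ell_i,\tau-\ell_{i-1}]$, divided by $\sqrt{\ell_i}$. Put $r=A^{\delta-1/2}$.

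The remaining terms of $X_\tau^{\ell_i}$ have a sum of variance at most $C\ell_i/A$. By Lemma 5.1, $V$ and $y_{\le\tau-\ell_i}$ determine $U_i$ within $r$, with probability at least $1-CA^{-2\delta}-o(1)$.

By Lemma 3.1(i), $U_i$ differs by $o_P(1)$ from a variable independent of $y_{\le\tau-\ell_i}$. By the martingale central limit theorem it is asymptotically $N(0,(1-1/A)R)$. The probability of success under conditional independence is therefore at most $Cr^d+o(1)$. Both estimates are uniform in $i$.

By (7), for large $A$ each block contributes at least $(d/2-C\delta)\log A$. There are $(1-o(1))\log N/\log A$ blocks. Together they contribute at least $(d/2-C\delta)\log N$.

*Step 3: the filter state.* Let $x=(x_\tau,\ldots,x_{\tau-L+1})$, and let $H_L$ consist of the first $L$ block rows and $L$ columns of $H$. By Corollary 5.1, the event

$$E=\{|(\hat z(j))_{j\le L}-H_Lx|\le\epsilon\},\qquad \epsilon=5LN^{-b'},$$

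has probability tending to one.

Let $k$ be the number of $\lambda_i\ge N^{-b}$, so that $k\le C\log N$. For $i\le k$, the $i$-th singular value of $H_L$ is at least $\lambda_i-C\rho^L\ge\lambda_i/2$. By the Cauchy–Binet formula, some set $J$ of $k$ columns of $H_L$ spans a parallelepiped of volume at least $L^{-k/2}\prod_{i\le k}(\lambda_i/2)$. With $\hat z$ and the other coordinates fixed, the values of $x_J$ for which $E$ holds thus have Lebesgue measure at most

$$\prod_{i\le k}4\sqrt L\,\epsilon/\lambda_i.$$

Let $Y$ consist of $y_{\le\tau-2L}$ and the observations of $(\tau-L,\tau]$ outside $J$. Apply (7) with the law under which $x_J$ has distribution $\nu^{\otimes J}$, independently of $(V,Y)$. The density of $\nu$ is at most 1. Using (4), we get

$$I(x_J;V\mid Y)+Ck\ge(1-o(1))\sum_{i\le k}\log\frac{\lambda_i}{4\sqrt L\,\epsilon}-1.$$

Each summand is $O(\log N)$, and exceeds $\log(N^b\lambda_i)$ by $(b'-b-o(1))\log N$. So the block $(\tau-L,\tau]$ contributes at least $\sum_i\log^+(N^b\lambda_i)-1$.

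*Step 4: the last digits of the score.* The vectors $\Gamma_j=\sum_{i\ge j}\partial f_i/\partial x_j$ form a stationary ergodic sequence. Suppose that $w\cdot\Gamma_0=0$ almost surely.

With the other observations fixed, $\Gamma_0$ is analytic in $x_0$, because its series converges locally uniformly for $\operatorname{Re}x_0>0$. By (4), the conditional law of $x_0$ has a density. Hence $w\cdot\Gamma_0$ vanishes for all $x_0>0$. As $x_0\to\infty$, (5) and dominated convergence give $\Gamma_0\to G_0/(2\sigma_0^4)$. Thus $w\cdot G_0=0$ almost surely, and $w=0$. By ergodicity there is a fixed $p$ such that $\Gamma_1,\ldots,\Gamma_p$ span $\mathbb R^d$ with probability at least $1-\delta$.

Let $X$ be the first $p$ squared observations of $(\tau-2L,\tau-L]$. Let $Y$ now consist of the observations at all other times, past and future. Put

$$\Psi(X)=\sum_j[f_j(X)-f_j(0)],$$

where $f_j(0)$ is computed with $X$ replaced by zero. After a time shift, the law of these variables does not depend on $N$. The columns of the Jacobian of $\Psi$ are $p$ consecutive $\Gamma_j$.

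Given $Y$, the law of $X$ has a density, by (4). Its restriction to the set where the Jacobian has rank $d$ has an absolutely continuous image under $\Psi$. Restricting further to where the image density is bounded, we obtain an event $\Omega_1$ of probability at least $1-2\delta$ such that

$$P(\Omega_1,\ |\Psi(X)-w|\le r\mid Y)\le C_\delta r^d\quad\text{for all }w,r.$$

Lemma 5.1 with $\ell=2L$ shows that $(W_\tau,Y)$ determines $\Psi(X)$ within $\epsilon$, with probability tending to one. Here we use that the terms of $\Psi$ after $\tau+L$ sum to $O_P(\rho^L)$. By (7),

$$I(X;W_\tau\mid Y)\ge(1-3\delta)\,db'\log N.$$

This is a lower bound for the last term of the chain rule.

Adding the four steps gives

$$\mathrm E\Lambda_\tau(\theta)\ge\big(d(1+b')-C\delta\big)\log N+\sum_i\log^+(N^b\lambda_i).$$

For small $\delta$ the right side exceeds $B_\theta(N,b)$ by a positive multiple of $\log N$. Passing to the average over $(N/2,N]$ costs at most a factor $1-2L/N$. This proves (i). ∎

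## VII. The on-line algorithm

We prove Theorem 4.1(ii). Choose $\delta>0$ with $a+7\delta<\min(b,1/2)$. Time is divided into epochs $(T,2T]$, $T=2^k$, starting from a large $T$ and an arbitrary state. Put $L=\lceil\log^2T\rceil$, $\eta=T^{-a-2\delta}$ and $C_1=2/q$.

*The quantized filter.* Fix a tentative parameter $\bar\theta$ and a precision $\epsilon$ that is a negative power of $T$. The filter state obeys

$$z_t=\mathsf Sz_{t-1}+(g_j)_{j\ge1}x_t,$$

where $\mathsf S$ is the left shift. In the norm $\|z\|^2=\sum_je^{2j/L}|z(j)|^2$ the shift has norm $e^{-1/L}$. Let $\bar\lambda_k$ be the singular values of $H(\bar\theta)$ for this output norm. Separating the rows beyond $L$ gives

$$\bar\lambda_k\le e\,\lambda_k(\theta)+C|\bar\theta-\theta|+C\rho^L. \tag{8}$$

Start the filter from zero, and clip its inputs at $T^{C_1}$. For the current and the previous block of $L$ inputs, store the least $2^i\ge1$ that bounds them. This takes $O(\log\log T)$ bits. Let $r_t$ be $L$ times the larger of the two numbers.

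At each step apply the linear update, and project onto the convex ellipsoid $\{H(\bar\theta)x:|x|\le r_t\}$. Discard the coordinates whose semi-axes are at most $\epsilon/2$. Round the remaining $k_t$ coordinates to mesh $\epsilon/\sqrt{k_t}$. We have $k_t\le\min(\operatorname{rank}H(\bar\theta),C\log T)$, and the result can be stored in

$$\sum_{k\le k_t}\log(CLr_t\bar\lambda_k/\epsilon)+O(\log\log T) \tag{9}$$

bits.

Suppose that $M_t\le T^{C_1}$ throughout. The exact state started from zero is then within $C\rho^LT^{C_1}\le\epsilon$ of the ellipsoid. Projection is non-expansive, so the error satisfies $e_t\le e^{-1/L}e_{t-1}+2\epsilon$. After a run-in of $L$ steps the filter therefore gives $G_t(\bar\theta)$ within $CL\epsilon$.

Substitution in $\varphi$ gives an approximate score, which is set to zero if it is undefined. We denote it by $f_t^{\rm c}$ when $\epsilon=\eta$ (coarse), and by $f_t^{\rm f}$ when $\epsilon=T^{-C_1-2}$ (fine). By (2) and (5), $|f_t^{\rm f}-f_t(\bar\theta)|\le1/T$.

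*The pilot estimate.* Each epoch uses a frozen parameter $\bar\theta\in K^+\cap T^{-1/2}\mathbb Z^d$, and prepares the one for the next epoch. For this purpose, split the epoch into $\lfloor T^\delta\rfloor$ nearly equal segments and let the seed choose one uniformly. Split that segment into $1+\log T$ nearly equal pieces.

By compactness, identifiability and Lemma 3.1(ii), there are finitely many Lipschitz functions of $(\arctan x_t,\ldots,\arctan x_{t-p})$ whose means separate, by a fixed gap, all pairs in $K$ at distance at least $\mu/2$. On the first piece, compute their averages to precision $1/T$, and choose the point of $K$ with the closest means.

On each further piece, run the fine filter at the current point $\theta'$, and perform the scoring step

$$\theta'\leftarrow\theta'+R(\theta')^{-1}\cdot(\text{average of }f_t^{\rm f}\text{ after the run-in}).$$

Every point is rounded to the lattice of the next epoch. It is reset to a fixed lattice point if it leaves $K^+$. The final point is stored as a displacement from $\bar\theta$ until the epoch ends.

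*The update.* The estimate is $\theta_n=\bar\theta+A_n/n$. The coarse filter runs at $\bar\theta$ throughout the epoch. Divide the epoch into blocks of length $L$, and skip the first. The seed marks each other block independently with probability $T^{-\delta}$. For a marked block a fine filter is also run, starting one block earlier. With $\chi_n$ the indicator of marking, set

$$A_n=A_{n-1}+R(\bar\theta)^{-1}\big[f_n^{\rm c}+T^\delta\chi_n(f_n^{\rm f}-f_n^{\rm c})\big]. \tag{10}$$

Round $A_n$ randomly and without bias to $\eta\mathbb Z^d$, and clip its coordinates to the grid points of $[-T^2,T^2]$. When $\bar\theta$ changes, adjust $A_n$ so that $\theta_n$ is preserved up to this rounding.

*Accuracy.* Consider the following properties of an epoch.

(a) $M_t\le T^{C_1}$ and $\varepsilon_t^2\le L$ for $T\le t\le2T$. The centred partial sums over the epoch of $f_t$, $h_t$, $\bar l_t$ and the separating functions are at most $T^{1/2+\delta/2}$.

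(b) $|\bar\theta-\theta|\le T^{-1/2+2\delta}$.

(c) The partial sums of the rounding errors in (10), and those of $(T^\delta\chi_t-1)(f_t^{\rm f}-f_t^{\rm c})$, are at most $T^{1/2-a}$.

Call the epoch good if all three hold. By Markov's inequality and (6), (a) fails with probability $O(T^{-c})$.

Under (a), the first piece gives a point within $\mu$ of $\theta$. If $\mu$ was chosen small enough, Taylor expansion shows that each scoring step takes an error $e\le\mu$ to at most

$$e/2+O(T^{-1/2+3\delta/2}\log T).$$

Thus, for large $T$, (a) implies (b) for the next epoch.

Under (a) and (b), (2) and (5) give $|f_t^{\rm f}-f_t^{\rm c}|\le C\eta L^3$. Given the data and $\bar\theta$, the block sums of $(T^\delta\chi_t-1)(f_t^{\rm f}-f_t^{\rm c})$ are independent, centred and bounded by $CT^{-a-\delta}L^4$. The rounding errors are martingale differences bounded by $C\eta$. The Azuma–Hoeffding inequality now gives (c) with probability $1-O(1/T)$.

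Hence an epoch is good with probability $1-O(T^{-c})$, and almost surely all but finitely many epochs are good.

In a good epoch, for $T<n\le2T$,

$$\sum_{T<t\le n}f_t(\bar\theta)=S_n-S_T-(n-T)R(\theta)(\bar\theta-\theta)+O(T^{4\delta}).$$

The skipped block contributes $O(L^3)$. The accumulator starts with coordinates at most $T^2/4+CT$ and moves by $O(T^{1/2+2\delta})$, so it is not clipped. By (10), (c) and Lemma 3.1(ii),

$$n(\theta_n-\theta)-T(\theta_T-\theta)=R^{-1}(S_n-S_T)+O(T^{1/2-a}+T^{5\delta}). \tag{11}$$

Summing over the epochs and using Lemma 3.1(iii), we get $\theta_n-\hat\theta_n=O(n^{-1/2-a})$ almost surely.

*Memory.* The state always consists of a bounded number of filters and of registers with $O(\log T)$ bits. Making the fields self-delimiting costs $O(\log\log T)$ bits. With (9), this proves the claims on maximal length. It also shows that events of probability $O(T^{-c})$ contribute $o(1)$ to the mean length.

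Fix $n\in(T,2T]$. Outside such an event, neither the pilot procedure nor a fine filter is running at time $n$, we have $r_n\le T^\delta$, and all epochs starting in $[T^{1/8},T]$ are good. Then (11) gives $|A_n|\le CT^{1/2+2\delta}$. Up to $O(\log\log T)$, the fields have the following lengths.

- The frozen parameter takes $(d/2)\log T$ bits.
- The accumulator takes $d(1/2+a+4\delta)\log T$ bits.
- The displacement of the next pilot takes $2d\delta\log T$ bits.
- The coarse filter takes at most $\sum_k\log^+(T^{a+4\delta}\lambda_k(\theta))$ bits.

For the last item, note that the retained coordinates have $\bar\lambda_k>T^{-a-3\delta}/2$. For these, (8) and (b) give $\bar\lambda_k\le3\lambda_k(\theta)$, and (9) applies.

The total is at most $B_\theta(n,a+6\delta)+O(\log\log n)$. This is below $B_\theta(n,b)$ for large $n$. ∎

## VIII. Application to GARCH processes

Consider the GARCH$(r,s)$ model with Gaussian noise,

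$$\sigma_t^2=\alpha_0+\sum_{i=1}^r\alpha_ix_{t-i}+\sum_{j=1}^s\beta_j\sigma_{t-j}^2,\qquad r\ge1,\quad d=r+s+1.$$

Put $\alpha(\zeta)=\sum_{i=1}^r\alpha_i\zeta^i$ and $D(\zeta)=1-\sum_j\beta_j\zeta^j$. Let $\Theta$ consist of the parameters with positive entries for which $\alpha$ and $D$ are relatively prime and a strictly stationary solution exists. The variance may be infinite.

*Theorem 8.1:* Let $0<a<1/2$ and $m=s+\max(r,s)$. The infimum, over recursive estimators of order $a$, of

$$\operatorname*{ess\,sup}_{\theta\in\operatorname{int}K}\ \limsup_{n\to\infty}\frac{\Lambda_n(\theta)}{\log n}$$

equals $d+(d+m)a$. For GARCH$(1,1)$ it is $3+5a$.

*Proof:* Strict stationarity is equivalent to negativity of the top Lyapunov exponent of the random state transition matrices, and it implies $\sum\beta_j<1$, see [6]. Products of these matrices then decay geometrically in $q$-th mean for some small $q$, see [4]. This is locally uniform in $\theta$, because the $q$-th moment of a product of fixed length is continuous. Thus $\Theta$ is open and Condition 2.3 holds.

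We have $c_0=\alpha_0/D(1)$ and $\sum_{j\ge1}c_j\zeta^j=\alpha/D$. For $j\ge1$, $c_j$ is a polynomial of degree at most $j$ in the parameters, with non-negative coefficients. Condition 2.1 follows.

The non-zero components of $\sum_{j\ge1}g_j\zeta^j$ are

$$\zeta^iD/D^2\quad(1\le i\le r),\qquad \zeta^j\alpha/D^2\quad(1\le j\le s).$$

By coprimality their numerators are linearly independent. They therefore form a basis of the polynomials of degree at most $r+s$ that vanish at zero. Coprimality also gives injectivity. Hence Condition 2.2 holds, with $v=(\alpha_0,\ldots,\alpha_r,0,\ldots,0)$.

The row space of $H$ is the smallest space of power series that is invariant under the backward shift and contains all $Q/D^2$ with $\deg Q<r+s$. The space $\{Q/D^2:\deg Q<m\}$ is invariant, so $\operatorname{rank}H\le m$. If $r\ge s$, it is the generating space itself. If $r<s$, the shifts of $1/D^2$ already span $2s=m$ dimensions. Thus $\operatorname{rank}H=m$, and

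$$B_\theta(n,b)=\big(d+(d+m)b\big)\log n+O(1).$$

Apply Theorem 4.1 and let $b\to a$. ∎

*Remark 8.1:* The enlarged state of [12] thus contains $m$ coordinates that cannot be dispensed with. By Corollary 5.1, every estimator of order $a$ encodes them to precision nearly $n^{-a}$ at a typical time.

The next result shows that rational filters are the only ones for which logarithmic memory is possible.

*Theorem 8.2:* Assume Conditions 2.1–2.3, and let $0<a<1/2$. The following are equivalent.

(i) Some recursive estimator of order $a$ has $\Lambda_n(\theta)=O(\log n)$ for almost every $\theta\in\operatorname{int}K$.

(ii) For almost every $\theta\in\operatorname{int}K$ the function $\sum_{j\ge1}c_j(\theta)\zeta^j$ is rational. That is, the volatility obeys a finite-order GARCH equation with real coefficients.

*Proof:* Let $H^c=(c_{i+j})_{j\ge1,\,i\ge0}$. By Kronecker's theorem, rationality is equivalent to $H^c$ having finite rank. Under (i), Theorem 4.1(i) forces $H$ to have finite rank almost everywhere. Since $c_j=v\cdot g_j$, the same holds for $H^c$.

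Under (ii), almost every $\theta$ is a Lebesgue density point of one of the closed sets $\{\operatorname{rank}H^c\le p\}$. At such a point, each partial derivative of $H^c$ is an entrywise limit of difference quotients of rank at most $2p$. Hence $\operatorname{rank}H\le2pd$, and Theorem 4.1(ii) gives (i). ∎

*Corollary 8.1:* Let $c_0=\omega$ and $c_j=\alpha\beta^jj^{-\gamma}$, where $\omega,\alpha,\gamma>0$, $0<\beta<1$ and $\sum_{j\ge1}c_j<1$. For every $0<a<1/2$, the memory needed for order $a$, in the sense of Theorem 4.1, is of exact order $\log^2n$.

*Proof:* Conditions 2.1 and 2.2 are immediate. Condition 2.3 holds with $q=1$, by induction on $t$, if $\rho<1$ is chosen with $\sum_{j\ge1}c_j\rho^{-j}\le1$.

The gamma integral gives $c_j=\int_0^\beta u^{j-1}w(u)\,du$, with $w$ positive and continuous on $(0,\beta)$. The quadratic form of the $k\times k$ section of $H^c$ is therefore $\int Q^2w$, on polynomials $Q$ of degree less than $k$. Expansion in the Legendre polynomials of $[\beta/3,\beta/2]$ bounds it below by $e^{-Ck}$ times the squared norm of the coefficients of $Q$. Hence $ce^{-Ck}\le\lambda_k\le C\rho^k$, and $B_\theta(n,b)$ is of order $\log^2n$ for every $b>0$. ∎

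*Remark 8.2:* The exact constants above concern mean length. The orders $\log n$ in Theorem 8.1 and $\log^2n$ in Corollary 8.1 hold for maximal length as well. The endpoints $a=0$ and $a=1/2$, an unknown noise distribution and hyperbolically decaying coefficients are not treated here.

## References

[1] A. Aknouche and H. Guerbyenne (2006). Recursive estimation of GARCH models, *Comm. Statist. Simulation Comput.* 35: 925–938.

[2] A. Benveniste, M. Métivier and P. Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*, Springer, Berlin.

[3] T. Berg, O. Ordentlich and O. Shayevitz (2023). Statistical inference with limited memory: a survey, arXiv:2312.15225.

[4] I. Berkes, L. Horváth and P. Kokoszka (2003). GARCH processes: structure and estimation, *Bernoulli* 9: 201–227.

[5] T. Bollerslev (1986). Generalized autoregressive conditional heteroskedasticity, *J. Econometrics* 31: 307–327.

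[6] P. Bougerol and N. Picard (1992). Stationarity of GARCH processes and of some nonnegative time series, *J. Econometrics* 52: 115–127.

[7] M. Braverman, S. Garg and D.P. Woodruff (2020). The coin problem with applications to data streams, *Proc. 61st IEEE FOCS*.

[8] R. Dahlhaus and S. Subba Rao (2007). A recursive online algorithm for the estimation of time-varying ARCH parameters, *Bernoulli* 13: 389–422.

[9] C.G. Esseen (1968). On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete* 9: 290–308.

[10] P. Feng and C. Meng (2026). Recursive memory for prediction and generation, arXiv:2611.13760.

[11] L. Gerencsér (2006). A representation theorem for the error of recursive estimators, *SIAM J. Control Optim.* 44: 2123–2188.

[12] L. Gerencsér, Zs. Orlovits and B. Torma (2010). Recursive estimation of GARCH processes, *Proc. 19th MTNS*, Budapest.

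[13] K. Glover (1984). All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, *Int. J. Control* 39: 1115–1193.

[14] F. Móricz (1976). Moment inequalities and the strong laws of large numbers, *Z. Wahrsch. Verw. Gebiete* 35: 299–314.

[15] M. Quan and Z. Lin (2022). Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.

[16] C.-H. Rhee and P.W. Glynn (2015). Unbiased estimation with square root convergence for SDE models, *Operations Research* 63: 1026–1043.

[17] J. Rissanen (1986). Stochastic complexity and modeling, *Ann. Statist.* 14: 1080–1100.

[18] P.M. Robinson and P. Zaffaroni (2006). Pseudo-maximum likelihood estimation of ARCH(∞) models, *Ann. Statist.* 34: 1049–1074.

[19] Y. Song (2026). The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816.

[20] N. Werge and O. Wintenberger (2020). AdaVol: an adaptive recursive volatility prediction method, arXiv:2006.02077.

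[21] Z. Wu, Z. Wang and M. Deng (2026). The cost of working memory in streaming mean estimation, arXiv:2610.39540.

[22] G. Zames (1979). On the metric complexity of causal linear systems: ε-entropy and ε-dimension for continuous time, *IEEE Trans. Automat. Control* 24: 222–230.
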